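\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Security Proof for Analog Distributed Matrix Multiplication over Complex Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work revisits the security theorem of Makkonen and Hollanti for analog secure distributed matrix multiplication (SDMM), which gives a noise variance that keeps the information leaked to colluding servers below a prescribed level. Earlier proofs split the leakage into parts, bound each part by a log-determinant using the maximal entropy theorem, and then relax the log-determinant to a trace. We obtain the trace directly, by the classical device of comparing the density of the shares with that of pure noise. The only inequality needed is $\ln x \leq x - 1$, used once. The theorem follows with its original constant for any joint distribution of the inputs with finite second moments. Separately, we deduce from an inequality of Rietsch that consecutive roots of unity give the worst case of the bound for the MatDot scheme, as conjectured, when each input matrix has uncorrelated entries.
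\end{abstract}

\section{Introduction}\label{sec:intro}

In secure distributed matrix multiplication a user has a matrix product computed by helper servers, while hiding the two factors from every small coalition of them. Over a finite field, uniformly random masks hide the factors perfectly. Over the complex numbers the masks are Gaussian, and some information leaks. Stronger noise reduces the leakage but costs floating point accuracy, so the user needs to know how much noise is enough. Makkonen and Hollanti answered this question in \cite[Theorem 1]{mh2022} with an explicit sufficient variance. This paper gives a simpler proof of their theorem.

\subsection{Related Work}\label{sec:related_work}

The study of SDMM over finite fields began with \cite{chang2018}. The MatDot code is due to \cite{dutta2020}, its secure form to \cite{aliasgari2020}, and the GASP code to \cite{gasp}. Secret sharing and coded computation with Gaussian masks were developed in \cite{soleymani2020, soleymani2021, tjell2021}, and the MatDot and GASP codes were brought to this setting in \cite{mh2022}. Gaussian likelihood ratios are used in \cite{sharma2026} to analyze analog coded computation under a different criterion, differential privacy.

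The proof in \cite{mh2022} first separates the two input matrices and then their entries. It continues with the maximal entropy theorem of \cite{neeser1993}, a factorization of the data covariance, the matrix determinant lemma and Hadamard's inequality. The shortest earlier proof that we know of is contained in the extended version \cite{mh2025}. There the noise is first made white, and the leakage of one shared vector is bounded by a log-determinant using the maximal entropy theorem \cite[Lemma 1]{mh2025}. The log-determinant is bounded by a trace using eigenvalues \cite[proof of Theorem 1]{mh2025}, and the vectors are combined by subadditivity of the leakage \cite[proofs of Lemmas 2 and 3]{mh2025}.

\subsection{Motivation and Contribution}\label{sec:motivation}

The maximal entropy theorem compares the shares with a Gaussian vector having their own covariance. This choice introduces determinants, which then have to be removed, since the security theorem contains none. We compare the shares with the noise instead. The normalizing constants then cancel, and only a squared norm remains. A squared norm is a sum over coordinates regardless of any dependence between them, so both matrices and all their entries can be treated at once. The maximal entropy theorem, the determinant estimates and the subadditivity argument all drop out. What remains is one scalar inequality and one computation of a second moment, given in \eqref{eq:pointwise} and \eqref{eq:energy} below.

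The ingredients are not new. The whitening step is taken from \cite[proof of Theorem 2]{mh2025}. Bounding mutual information by means of an auxiliary output distribution is a standard method, known as Tops{\o}e's identity or the golden formula \cite{topsoe1967}, \cite[Chapter 4]{pw}. Choosing the output of the zero input as that distribution is the idea behind Verd\'u's capacity per unit cost \cite{verdu1990}, and the resulting bound for the Gaussian channel is classical. Our contribution is to show that this one step gives the entire security theorem. We carry it out from the definition of mutual information and assume none of these results.

In Section \ref{sec:colluding} we also prove the conjecture of \cite{mh2022} on the worst colluding set, for the MatDot scheme with uncorrelated entries in each input. That section relies on a result of Rietsch \cite{rietsch2001} and is not used in the security proof.

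\section{Preliminaries}\label{sec:preliminaries}

\subsection{General SDMM Model}\label{sec:model}

The inputs are $A \in \CC^{t \times s}$ and $B \in \CC^{s \times r}$. Server $i \in [N] = \{1, \dots, N\}$ receives shares $\widetilde{A}_i$ and $\widetilde{B}_i$ and returns their product, and the user decodes $AB$ from the responses. The servers follow the protocol, but up to $X$ of them may pool their shares. We write random variables in bold, and a subscript $\mathcal{X} \subset [N]$ collects the shares of the servers in $\mathcal{X}$.

\begin{Definition}[\cite{mh2022}]
Let $\delta > 0$. A scheme is $(X, \delta)$-secure if every set $\mathcal{X} \subset [N]$ of size $X$ satisfies
\begin{equation*}
    I(\mathbf{A}, \mathbf{B}; \mathbf{\widetilde{A}}_\mathcal{X}, \mathbf{\widetilde{B}}_\mathcal{X}) \leq \delta.
\end{equation*}
\end{Definition}

Our only standing assumption on the inputs is that their entries have finite second moments, so that the covariance matrices in the theorem exist.

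\subsection{Random Variables and Mutual Information}\label{sec:information}

Vectors are columns, $\lVert \cdot \rVert$ is the Euclidean norm, and $\Var(\mathbf{c}) = \EE[(\mathbf{c} - \EE\mathbf{c})(\mathbf{c} - \EE\mathbf{c})^*]$. A vector of $d$ independent circular complex Gaussian variables with mean zero and variance $\sigma^2 > 0$ has the density
\begin{equation}\label{eq:gaussian}
    \varphi(z) = (\pi\sigma^2)^{-d} \exp(-\lVert z \rVert^2 / \sigma^2).
\end{equation}
If $\mathbf{y}$ has the conditional density $\rho(y \mid w)$ given $\mathbf{w} = w$, then it has the density $q(y) = \EE[\rho(y \mid \mathbf{w})]$. The mutual information in bits is, by definition,
\begin{equation}\label{eq:definition}
    I(\mathbf{w}; \mathbf{y}) = \frac{1}{\ln 2} \, \EE\left[ \ln \frac{\rho(\mathbf{y} \mid \mathbf{w})}{q(\mathbf{y})} \right].
\end{equation}
An invertible affine transformation of $\mathbf{y}$ multiplies both densities by the same constant, so it does not change the mutual information.

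\begin{Example}
Consider the single share $\mathbf{y} = \mathbf{a} + \mathbf{z}$, where $\mathbf{a}$ and $\mathbf{z}$ are independent circular Gaussian scalars with variances $v$ and $\sigma^2$. This is a complex version of \cite[Example 1]{mh2022}. From \eqref{eq:gaussian} and \eqref{eq:definition} we get
\begin{equation*}
    I(\mathbf{a}; \mathbf{y}) = \log_2\left(1 + \frac{v}{\sigma^2}\right) \leq \frac{v}{\sigma^2 \ln 2}.
\end{equation*}
The earlier proofs generalize the logarithm in the middle. The security theorem asks only for a generalization of the right-hand side.
\end{Example}

\section{Schemes and Their Security}\label{sec:schemes}

We recall the analog MatDot scheme of \cite{mh2022} and then bound its leakage.

\subsection{Secure MatDot Code over Complex Numbers}\label{sec:matdot}

Let $p \mid s$. Cut $A$ into column blocks $A_1, \dots, A_p \in \CC^{t \times \frac{s}{p}}$ and $B$ into row blocks $B_1, \dots, B_p \in \CC^{\frac{s}{p} \times r}$. The user forms
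\begin{align*}
    f(x) &= \sum_{j=1}^p A_j x^{j-1} + \sum_{k=1}^X R_k x^{p+k-1}, \\
    g(x) &= \sum_{j=1}^p B_j x^{p-j} + \sum_{k=1}^X S_k x^{p+k-1}.
\end{align*}
The entries of the masks $R_k$ and $S_k$ are circular complex Gaussian with mean zero and variance $\sigma^2 > 0$, and they are independent of each other and of the inputs. The shares are $\widetilde{A}_i = f(\alpha_i)$ and $\widetilde{B}_i = g(\alpha_i)$, where $\alpha_i = \zeta_N^i$ and $\zeta_N = \exp(2\pi\sqrt{-1}/N)$. The polynomial $fg$ has degree at most $2p + 2X - 2$, and its coefficient of $x^{p-1}$ is $\sum_j A_jB_j = AB$. Hence, we take $N \geq 2p + 2X - 1$, and any $2p + 2X - 1$ responses determine the product.

\subsection{Analysis of Security}\label{sec:security}

Fix a colluding set $\mathcal{X}$ of size $X$ and let
\begin{equation*}
    W = \big(\alpha_i^{p+k-1}\big)_{i \in \mathcal{X},\, k \in [X]}, \qquad \Gamma = WW^*.
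\end{equation*}
The matrix $W$ is invertible, being a Vandermonde matrix on distinct points with rows scaled by the nonzero numbers $\alpha_i^p$.

A share of $A$ has $ts/p$ entry positions and a share of $B$ has $sr/p$. We let $\ell$ run over all these positions together. At position $\ell$ the colluding servers hold the vector
\begin{equation*}
    \mathbf{c}_\ell + W\mathbf{z}_\ell \in \CC^X,
\end{equation*}
where $\mathbf{c}_\ell$ comes from the first sum in $f$ or $g$, and $\mathbf{z}_\ell$ lists the entries of the $X$ masks at that position. Let $\Sigma_{a'}$ and $\Sigma_{b'}$ be the averages of $\Var(\mathbf{c}_\ell)$ over the positions belonging to $A$ and to $B$, respectively.

Subtract $\EE\mathbf{c}_\ell$ from each of these vectors, multiply by $W^{-1}$, and stack the results. This invertible affine transformation turns the whole view of the coalition into
\begin{equation*}
    \mathbf{y} = \mathbf{u} + \mathbf{z}, \qquad \text{where } \mathbf{u}_\ell = W^{-1}(\mathbf{c}_\ell - \EE\mathbf{c}_\ell).
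\end{equation*}
Here $\mathbf{u}$ is a function of $(\mathbf{A}, \mathbf{B})$, while $\mathbf{z}$ is independent of $(\mathbf{A}, \mathbf{B})$ and has the density $\varphi$ of \eqref{eq:gaussian} with $d = Xs(t+r)/p$. Thus, $\mathbf{y}$ has the conditional density $\varphi(y - \mathbf{u})$ given the inputs, and the density $q(y) = \EE[\varphi(y - \mathbf{u})] > 0$. Using $\ln x \leq x - 1$ we get
\begin{equation}\label{eq:pointwise}
    \ln \frac{\varphi(\mathbf{y} - \mathbf{u})}{q(\mathbf{y})}
    = \ln \frac{\varphi(\mathbf{z})}{\varphi(\mathbf{y})} + \ln \frac{\varphi(\mathbf{y})}{q(\mathbf{y})}
    \leq \frac{\lVert \mathbf{u} + \mathbf{z} \rVert^2 - \lVert \mathbf{z} \rVert^2}{\sigma^2} + \left( \frac{\varphi(\mathbf{y})}{q(\mathbf{y})} - 1 \right).
\end{equation}
The first term on the right has mean $\EE\lVert \mathbf{u} \rVert^2/\sigma^2$, since $\mathbf{z}$ has mean zero and is independent of $\mathbf{u}$. The second has mean $\int \varphi - 1 = 0$, since $\mathbf{y}$ has the density $q$. Therefore, by \eqref{eq:definition},
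\begin{equation*}
    I(\mathbf{A}, \mathbf{B}; \mathbf{\widetilde{A}}_\mathcal{X}, \mathbf{\widetilde{B}}_\mathcal{X}) = I(\mathbf{A}, \mathbf{B}; \mathbf{y}) \leq \frac{\EE\lVert \mathbf{u} \rVert^2}{\sigma^2 \ln 2}.
\end{equation*}
Finally, $(W^{-1})^*W^{-1} = \Gamma^{-1}$ gives
\begin{equation}\label{eq:energy}
    \EE\lVert \mathbf{u} \rVert^2 = \sum_\ell \Tr\big(\Gamma^{-1} \Var(\mathbf{c}_\ell)\big) = \frac{s}{p}\left( t \Tr(\Gamma^{-1}\Sigma_{a'}) + r \Tr(\Gamma^{-1}\Sigma_{b'}) \right).
\end{equation}
This completes the proof of the following theorem.

\begin{Theorem}[{\cite[Theorem 1]{mh2022}}]\label{thm:security}
Let $(\mathbf{A}, \mathbf{B})$ have any joint distribution with finite second moments, and let $\delta > 0$. The analog MatDot scheme with parameters $p$ and $X$ is $(X, \delta)$-secure whenever its noise variance satisfies
\begin{equation*}
    \sigma^2 \geq \max_{\substack{\mathcal{X} \subset [N] \\ |\mathcal{X}| = X}} \frac{s}{\delta p \ln 2} \left( t \Tr(\Gamma^{-1}\Sigma_{a'}) + r \Tr(\Gamma^{-1}\Sigma_{b'}) \right).
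\end{equation*}
\end{Theorem}

\begin{Remark}
The statement in \cite{mh2022} has two matrices $\Gamma_a$ and $\Gamma_b$, where $\sigma^2\Gamma_a$ and $\sigma^2\Gamma_b$ are the covariances of the noise that the coalition sees at one position. Both equal $\Gamma$, since the masks have the same exponents in $f$ and $g$. Our $W$ is the generator submatrix $F^{>p}_\mathcal{X}$ of that paper, written with one row for each server. The positions of each matrix are assumed there to be identically distributed, in which case our averages $\Sigma_{a'}$ and $\Sigma_{b'}$ are the common covariance matrices. The original statement is thus recovered exactly. The intermediate log-determinant estimate of \cite{mh2022, mh2025} is sharper than the trace bound, but it is not part of the theorem and we do not derive it.
\end{Remark}

\begin{Remark}
The exponents of the data blocks played no role, so the proof also covers the analog GASP scheme of \cite{mh2022}. In that scheme $A$ is cut into $m$ row blocks, $B$ is cut into $n$ column blocks, and the masks have the exponents $mn + k - 1$. We take $W = (\alpha_i^{mn+k-1})_{i \in \mathcal{X},\, k \in [X]}$ and count $ts/m$ and $sr/n$ positions in \eqref{eq:energy}. The sufficient condition becomes
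\begin{equation*}
    \sigma^2 \geq \max_{\substack{\mathcal{X} \subset [N] \\ |\mathcal{X}| = X}} \frac{s}{\delta \ln 2} \left( \frac{t}{m} \Tr(\Gamma^{-1}\Sigma_{a'}) + \frac{r}{n} \Tr(\Gamma^{-1}\Sigma_{b'}) \right).
\end{equation*}
\end{Remark}

\subsection{Analysis of the Worst Colluding Set}\label{sec:colluding}

Two questions follow the theorem in \cite{mh2022}. The authors ask for a bound that does not require the full input covariance, and they conjecture that the traces are largest for consecutive roots of unity. A bound of the first kind is given in \cite[Theorem 2]{mh2025} for bounded inputs. We address both questions for the MatDot scheme with the following known inequality.

\begin{Proposition}[{Rietsch \cite[Proposition 11.1]{rietsch2001}}]\label{prop:rietsch}
Let $1 \leq X < N$ and let $E \subset \{0, \dots, N-1\}$ have size $X$. Among the sets $\mathcal{X} \subset [N]$ of size $X$, the quantity
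\begin{equation}\label{eq:schur}
    \left| \frac{\det(\alpha_i^{e})_{i \in \mathcal{X},\, e \in E}}{\det(\alpha_i^{e})_{i \in \mathcal{X},\, 0 \leq e < X}} \right|
\end{equation}
attains its maximum at $\mathcal{X} = [X]$.
\end{Proposition}

The quotient in \eqref{eq:schur} is the Schur polynomial of a partition contained in an $X \times (N - X)$ rectangle, and the result is stated in those terms in \cite{rietsch2001}; see also \cite[Remark 3.19]{karp}. The consecutive points are placed there symmetrically about $1$. This rotation does not affect \eqref{eq:schur}, as Schur polynomials are homogeneous.

Let $V = (\alpha_i^{j-1})_{i \in \mathcal{X},\, j \in [p]}$ and $H = W^{-1}V$, and write $H^\circ$ for the matrix $H$ of the set $\mathcal{X} = [X]$. By Cramer's rule and $|\alpha_i| = 1$, the number $|H_{kj}|$ equals \eqref{eq:schur} for
\begin{equation*}
    E = \big(\{p, \dots, p + X - 1\} \setminus \{p + k - 1\}\big) \cup \{j - 1\}.
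\end{equation*}
As $N \geq p + X$, Proposition \ref{prop:rietsch} applies and gives $|H_{kj}| \leq |H^\circ_{kj}|$ for all $k \in [X]$ and $j \in [p]$.

Let $\mathbf{w}_{\ell j}$ be the entry at position $\ell$ of the coefficient of $x^{j-1}$ in $f$ or $g$, minus its mean. The variables $\mathbf{w}_{\ell 1}, \dots, \mathbf{w}_{\ell p}$ come from distinct entries of one input matrix and do not depend on $\mathcal{X}$. We have $\mathbf{u}_\ell = H\mathbf{w}_\ell$, so
\begin{equation}\label{eq:rows}
    \Tr\big(\Gamma^{-1}\Var(\mathbf{c}_\ell)\big) = \EE\lVert \mathbf{u}_\ell \rVert^2 = \sum_{k=1}^X \EE\Big| \sum_{j=1}^p H_{kj}\mathbf{w}_{\ell j} \Big|^2.
\end{equation}
If these variables are uncorrelated, then \eqref{eq:rows} equals $\sum_{k,j} |H_{kj}|^2 \, \EE|\mathbf{w}_{\ell j}|^2$, and every term is maximized by $H = H^\circ$. If we only know that their variances are at most $v$, then the triangle inequality in $L^2$ bounds \eqref{eq:rows} by $v\sum_k (\sum_j |H^\circ_{kj}|)^2$. Averaging over the positions and applying Theorem \ref{thm:security}, we obtain the following.

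\begin{Corollary}\label{cor:consecutive}
Consider the analog MatDot scheme with inputs that have finite second moments.
\begin{enumerate}[label=(\roman*)]
    \item If the entries of $\mathbf{A}$ are pairwise uncorrelated, and so are those of $\mathbf{B}$, then both traces in Theorem \ref{thm:security} attain their maxima at the consecutive set $\mathcal{X} = [X]$.
    \item If every entry of $\mathbf{A}$ and $\mathbf{B}$ has variance at most $v$, with arbitrary dependence between the entries, then the scheme is $(X, \delta)$-secure whenever
    \begin{equation*}
        \sigma^2 \geq \frac{v s (t + r)}{\delta p \ln 2} \sum_{k=1}^X \Big( \sum_{j=1}^p |H^\circ_{kj}| \Big)^2.
    \end{equation*}
\end{enumerate}
\end{Corollary}

Neither part requires a search over the colluding sets. Part (i) includes the independent inputs used in the experiments of \cite{mh2022}. We do not decide the conjecture for correlated entries.

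\end{document}
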